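\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\G}{\mathcal{G}}

\title{A Short Proof of the Bahadur Representation\\ for the Pooled Quantile Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A steady-state quantile can be estimated by pooling the outputs of parallel simulation runs. Zhang, Wang and Xie gave an almost sure Bahadur representation and a central limit theorem for this estimator under exponential $\phi$-mixing. We derive both from one exact identity, whose proof is a shift of index in a product. The argument does not split the sample paths and quotes no inequality or limit theorem for mixing sequences. It needs only summable mixing coefficients and allows any number of replications.
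\end{abstract}

\section{Introduction}\label{sec:introduction}

Simulation studies often measure the risk in a stochastic system by a quantile of its steady-state output. With $R$ processors, an experimenter can produce $R$ independent sample paths of length $L$ in the time needed for one. The \emph{pooled quantile estimator} is the sample quantile of all $N=RL$ outputs. The main theorem of Zhang, Wang and Xie \cite{zwx} states that the error of this estimator is an average of centered indicators, suitably scaled, plus a remainder that is almost surely $O(N^{-3/4}\log L)$.

The difficulty in such a theorem lies in one tail bound. The number of outputs in an interval of small probability $p$ must concentrate on the scale $(Np)^{1/2}$, even though the outputs are dependent. A Hoeffding-type bound sees only the scale $N^{1/2}$ and is too weak. The usual remedy is to split each path into nearly independent pieces, estimate each piece, control the dependence that remains, and tune the size of the pieces against the mixing rate.

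In this paper, we replace that procedure by an explicit product whose expectation is exactly one. Our contribution is as follows.
\begin{itemize}
\item We give a complete proof of the main theorem of \cite{zwx} using only conditional expectation, calculus, Markov's inequality and the Borel--Cantelli lemma. The same product, with an imaginary parameter, gives asymptotic normality.
\item At no extra cost, we weaken exponential mixing to $\sum_n\phi(n)<\infty$ and remove the condition $R=o(L)$.
\end{itemize}

\section{The pooled quantile estimator and its assumptions}\label{sec:setting}

Let $\{X_{ji};\,-\infty<i<\infty\}$, $j=1,2,\ldots$, be independent copies of a stationary sequence with marginal distribution function $F$. Fix $0<\alpha<1$ and write $\xi=F^{-1}(\alpha)$. From $R$ replications of run-length $L$, with $N=RL$, we form
\[
F_N(x)=\frac1N\sum_{j=1}^R\sum_{i=1}^L\ind(X_{ji}\le x),
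\qquad \hat\xi=X_{(\lceil N\alpha\rceil)},
\]
where $X_{(1)}\le\cdots\le X_{(N)}$ are the ordered outputs. Thus $\hat\xi\le x$ if and only if $F_N(x)\ge\alpha$. Both $F_N$ and $\hat\xi$ depend on the pair $(R,L)$. We say that a quantity is $O(a_N)$ almost surely if there is a constant $C$ such that, with probability one, its absolute value is at most $Ca_N$ for all but finitely many pairs $(R,L)$.

The representation of a sample quantile goes back to Bahadur \cite{bahadur} for independent data. Sen \cite{sen} extended it to a single $\phi$-mixing path, and Babu and Singh \cite{babu} found the sharp order of the remainder when $\sum_n\phi(n)^{1/2}<\infty$. The proof in \cite{zwx} follows Sen and obtains two exponential bounds by splitting each path into interlaced subsequences. The simplest earlier argument we know is that of Yang, Hu and Wang \cite{yang}, for a single path without ties and with $\phi(n)=O(n^{-3})$. It combines Bahadur's grid with a Bernstein inequality quoted from other work. Inequalities of that kind have been proved by blocking \cite{mpr,wintenberger} and by coupling and information inequalities \cite{samson}. For Markov chains there are also operator proofs \cite{huang,zhu}.

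We keep Bahadur's grid, and we invert $F_N$ by monotonicity, in the spirit of Ghosh \cite{ghosh}. Our simplification is in the probabilistic core, Lemmas~\ref{lem:identity} and~\ref{lem:tail}, which combine two older ideas. One is Gordin's \cite{gordin} correction of a dependent sum by the conditional expectation of its future, which Glynn and Ormoneit \cite{glynn} used to prove a Hoeffding bound. The other is the mean-one product that Donsker and Varadhan \cite{dv} used for Markov chains; see also \cite{cerf}. We are not aware of an earlier proof of the representation along these lines. We work under the following assumptions.

\begin{assumption}\label{a:mixing}
There are numbers $\phi(n)\ge0$ with $K:=1+\sum_{n\ge1}\phi(n)<\infty$ such that
\begin{equation}\label{eq:mixing}
|\Prob(E_2\mid E_1)-\Prob(E_2)|\le\phi(n)
\end{equation}
for all $k$, all $n\ge1$, all $E_1\in\sigma(X_{1i};\,i\le k)$ with $\Prob(E_1)>0$, and all $E_2\in\sigma(X_{1i};\,i\ge k+n)$.
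\end{assumption}

\begin{assumption}\label{a:density}
Near $\xi$, the function $F$ has a continuous positive derivative $f$.
\end{assumption}

\begin{assumption}\label{a:smooth}
Near $\xi$, the function $f$ has a bounded derivative.
\end{assumption}

All three are implied by the corresponding assumptions of \cite{zwx}. That paper requires in addition that $\sum_ne^{tn}\phi(n)<\infty$ for some $t>0$, that $R=o(L)$, and that $f'$ be positive.

\section{The asymptotic representation and normality of the estimator}\label{sec:main}

Theorem~\ref{thm:bahadur} gives the representation, and Theorem~\ref{thm:clt} gives the limiting distribution. The two lemmas they use are proved in Appendix~\ref{sec:lemmas}.

\begin{theorem}\label{thm:bahadur}
Let $I_N=\{x:|x-\xi|\le N^{-1/2}\log N\}$. Under Assumptions~\ref{a:mixing} and~\ref{a:density}, almost surely,
\begin{equation}\label{eq:oscillation}
\sup_{x\in I_N}\Big|[F_N(x)-F_N(\xi)]-[F(x)-F(\xi)]\Big|=O(N^{-3/4}\log N).
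\end{equation}
If Assumption~\ref{a:smooth} also holds, then almost surely,
\begin{equation}\label{eq:bahadur}
\Big|[\alpha-F_N(\xi)]-(\hat\xi-\xi)f(\xi)\Big|=O(N^{-3/4}\log N).
\end{equation}
\end{theorem}

This contains Theorem~1 of \cite{zwx}, where $R=o(L)$ and $\log L$ replaces $\log N$ in both the window and the rates. Indeed, $\log L\le\log N\le2\log L$ as soon as $R\le L$.

\begin{proof}
Write $\delta=N^{-1/2}\log N$ and $r=N^{-3/4}\log N$, and let $D(x)$ be the expression inside the absolute value in \eqref{eq:oscillation}. Let $b$ bound $f$ near $\xi$, and note that $F(\xi)=\alpha$. Throughout, $N$ is large.

Put $m=\lceil N^{1/4}\rceil$ and $x_q=\xi+q\delta/m$ for integers $|q|\le m$. Apply Lemma~\ref{lem:tail} with $\theta=N^{-1/4}$ to each half-open interval between $\xi$ and $x_q$; these have probability at most $b\delta$. Apply it also with $\theta=(N^{-1}\log N)^{1/2}$ to $(-\infty,\xi]$. Outside an event of probability $O(mN^{-2})=O(N^{-7/4})$, we obtain
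\begin{equation}\label{eq:grid}
\max_q|D(x_q)|\le(8Kb+4)r,
\qquad
|F_N(\xi)-\alpha|\le(8K+4)(N^{-1}\log N)^{1/2}.
\end{equation}
Since $\sum_{R,L}(RL)^{-7/4}<\infty$, the Borel--Cantelli lemma shows that almost surely \eqref{eq:grid} holds for all but finitely many pairs $(R,L)$. The rest is deterministic.

The grid has mesh at most $r$, and $F_N$ and $F$ are nondecreasing. Hence
\[
D(x_q)-br\le D(x)\le D(x_{q+1})+br\qquad\text{for }x_q\le x\le x_{q+1},
\]
which proves \eqref{eq:oscillation}.

Next, \eqref{eq:grid} gives $F_N(\xi\pm\delta)=\alpha\pm f(\xi)\delta+o(\delta)$, so $\xi-\delta<\hat\xi\le\xi+\delta$. From $F_N(\hat\xi-)\le\alpha\le F_N(\hat\xi)$ and the continuity of $F$ on $I_N$,
\begin{equation}\label{eq:inversion}
D(\hat\xi-)\le[\alpha-F_N(\xi)]-[F(\hat\xi)-F(\xi)]\le D(\hat\xi).
\end{equation}
Both ends are $O(r)$ by \eqref{eq:oscillation}. Under Assumption~\ref{a:smooth}, $F(\hat\xi)-F(\xi)=(\hat\xi-\xi)f(\xi)+O(\delta^2)$. Since $\delta^2=o(r)$, this proves \eqref{eq:bahadur}.
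\end{proof}

We turn to the limiting distribution. Define
\[
v^2=v_0+2\sum_{h=1}^\infty v_h,\qquad
v_h=\mathrm{Cov}\big(\ind(X_{1,0}\le\xi),\,\ind(X_{1,h}\le\xi)\big).
\]
The series converges because $|v_h|\le\phi(h)$ for $h\ge1$. The next result contains Theorem~2 of \cite{zwx}. The idea of reading a characteristic function off a complex product of mean one is taken from McLeish \cite{mcleish}.

\begin{theorem}\label{thm:clt}
Suppose that Assumptions~\ref{a:mixing} and~\ref{a:density} hold and that $\sigma^2:=v^2/f(\xi)^2>0$. Then, as $L\to\infty$ with $R=R(L)$ arbitrary,
\[
N^{1/2}(\hat\xi-\xi)/\sigma\overset{d}{\to}\mathcal N(0,1).
\]
\end{theorem}

\begin{proof}
Use the notation of Appendix~\ref{sec:lemmas} with $A=(-\infty,\xi]$, so that $S=N[F_N(\xi)-\alpha]$. By \eqref{eq:inversion} and the mean value theorem, almost surely,
\[
N^{1/2}(\hat\xi-\xi)[f(\xi)+o(1)]=-N^{-1/2}S+o(1).
\]
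It therefore suffices to show that $N^{-1/2}S\overset{d}{\to}\mathcal N(0,v^2)$. Fix a real $t$ and take $\theta=\sqrt{-1}\,tN^{-1/2}$ in Lemma~\ref{lem:identity}. The expansion $\log(1+z)=z-z^2/2+O(|z|^3)$ gives
\[
1=\E\exp\Big\{\theta S+\frac{t^2}{2}V+O(N^{-1/2})\Big\},
\qquad V=\frac1N\sum_{k=1}^N(Y_k^2+2Y_kg_k),
\]
with a nonrandom constant in the error term. Since $|e^{\theta S}|=1$ and $|V|\le2K$, the required limit $\E e^{\theta S}\to e^{-t^2v^2/2}$ will follow from $\E|V-v^2|\to0$.

Each $g_k$ involves only its own replication, so $V$ is an average of $R$ copies of the corresponding variable for one path. By the triangle inequality we may take $R=1$. Define $Y_k=\ind(X_{1k}\le\xi)-\alpha$ for all integers $k$, and put
\[
g_k^*=\sum_{h\ge1}\E[Y_{k+h}\mid X_{1i},\,i\le k].
\]
The sequence $Y_k^2+2Y_kg_k^*$ is bounded and stationary with mean $v^2$, and it is ergodic because the path is mixing. By the ergodic theorem its averages converge to $v^2$ in mean. Finally, stationarity gives
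\[
\E|g_k-g_k^*|\le\sum_{h\ge1}\E\Big|\E[Y_h\mid X_{1i},\,-k<i\le0]-\E[Y_h\mid X_{1i},\,i\le0]\Big|+\sum_{h>L-k}\phi(h).
\]
The $h$-th term of the first sum is at most $2\phi(h)$, and it tends to zero as $k\to\infty$ by martingale convergence. The right side is thus bounded and tends to zero as $\min(k,L-k)\to\infty$. Hence $L^{-1}\sum_{k=1}^L\E|g_k-g_k^*|\to0$, and $\E|V-v^2|\to0$ follows.
\end{proof}

\section{Discussion}\label{sec:discussion}

In the proof of Theorem~\ref{thm:bahadur}, mixing is used once, to bound the conditional expectations $g_k$. Blocks or subsequences, their variances, the decoupling error and the choice of a block length are all absent. This is why summability of $\phi$ is enough. Pooling needs no separate treatment either, since the replications are laid end to end. In particular, Theorem~\ref{thm:bahadur} covers fixed $L$ and $R\to\infty$, which is the situation of a tight deadline and many processors that motivates \cite{zwx}.

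The argument also avoids two steps of \cite{zwx} that need more justification than they receive there. First, the proof of Lemma~2 of that paper lets $\varepsilon\to0$ after discarding a term of order $N^{-2\varepsilon}(\log L)^2$, which is not small uniformly in $\varepsilon$. Our Lemma~\ref{lem:tail} is nonasymptotic. Second, that paper uses the equality $F_N(\hat\xi)=\lceil N\alpha\rceil/N$, which can fail when outputs are tied. Ties are compatible with its assumptions: consider a chain that repeats its value with probability $1/2$ and otherwise draws afresh from $F$. Inequality \eqref{eq:inversion} holds with or without ties.

We have not pursued the iterated-logarithm rate of \cite{babu} or the bias comparison that follows the theorems in \cite{zwx}. The latter calls for moment bounds on $\hat\xi$ in addition to an almost sure representation.

\begin{thebibliography}{99}

\bibitem{zwx} Q.~Zhang, B.~Wang and W.~Xie. A pooled quantile estimator for parallel simulations. arXiv:1910.05845, 2019.

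\bibitem{bahadur} R.~R. Bahadur. A note on quantiles in large samples. \emph{Annals of Mathematical Statistics}, 37:577--580, 1966.

\bibitem{sen} P.~K. Sen. On the Bahadur representation of sample quantiles for sequences of $\phi$-mixing random variables. \emph{Journal of Multivariate Analysis}, 2:77--95, 1972.

\bibitem{babu} G.~J. Babu and K.~Singh. On deviations between empirical and quantile processes for mixing random variables. \emph{Journal of Multivariate Analysis}, 8:532--549, 1978.

\bibitem{yang} W.~Yang, S.~Hu and X.~Wang. The Bahadur representation for sample quantiles under dependent sequence. arXiv:1901.04127, 2019.

\bibitem{mpr} F.~Merlev\`ede, M.~Peligrad and E.~Rio. Bernstein inequality and moderate deviations under strong mixing conditions. In \emph{High Dimensional Probability V}, IMS Collections, 2009. arXiv:1202.4777.

\bibitem{wintenberger} O.~Wintenberger. Deviation inequalities for sums of weakly dependent time series. arXiv:0911.1682, 2009.

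\bibitem{samson} P.-M. Samson. Concentration of measure inequalities for Markov chains and $\Phi$-mixing processes. \emph{Annals of Probability}, 28:416--461, 2000.

\bibitem{huang} D.~Huang and X.~Li. Bernstein-type inequalities for Markov chains and Markov processes: a simple and robust proof. arXiv:2408.04930, 2024.

\bibitem{zhu} J.-X. Zhu. Bernstein-type inequalities for Markov processes via resolvent estimates. arXiv:2611.21444, 2026.

\bibitem{ghosh} J.~K. Ghosh. A new proof of the Bahadur representation of quantiles and an application. \emph{Annals of Mathematical Statistics}, 42:1957--1961, 1971.

\bibitem{gordin} M.~I. Gordin. The central limit theorem for stationary processes. \emph{Soviet Mathematics Doklady}, 10:1174--1176, 1969.

\bibitem{glynn} P.~W. Glynn and D.~Ormoneit. Hoeffding's inequality for uniformly ergodic Markov chains. \emph{Statistics \& Probability Letters}, 56:143--146, 2002.

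\bibitem{dv} M.~D. Donsker and S.~R.~S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. \emph{Communications on Pure and Applied Mathematics}, 28:1--47, 1975.

\bibitem{cerf} R.~Cerf. A martingale minimax exponential inequality for Markov chains. arXiv:2211.04856, 2022.

\bibitem{mcleish} D.~L. McLeish. Dependent central limit theorems and invariance principles. \emph{Annals of Probability}, 2:620--628, 1974.

\end{thebibliography}

\appendix

\section{Two Supporting Lemmas}\label{sec:lemmas}

Suppose that Assumption~\ref{a:mixing} holds. List the outputs one replication after another, setting $Z_{(j-1)L+i}=X_{ji}$ for $1\le j\le R$ and $1\le i\le L$. Let $\G_k=\sigma(Z_1,\ldots,Z_k)$, with $\G_0$ trivial. For a Borel set $A$ with $p=\Prob(Z_1\in A)$, define
\[
Y_k=\ind(Z_k\in A)-p,\qquad S=\sum_{k=1}^NY_k,\qquad g_k=\E[Y_{k+1}+\cdots+Y_N\mid\G_k].
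\]
Then $|\E[Y_{k+h}\mid\G_k]|\le\phi(h)$ almost surely. Indeed, if $Z_{k+h}$ belongs to a later replication than $Z_k$, the conditional expectation is zero. Otherwise the earlier replications drop out of the conditioning by independence, and \eqref{eq:mixing} applies. Summing over $h$ gives $|g_k|\le K-1$.

\begin{lemma}\label{lem:identity}
For every complex $\theta$ with $|\theta|<1/K$,
\begin{equation}\label{eq:identity}
\E\prod_{k=1}^N\frac{1+\theta(g_k+Y_k)}{1+\theta g_k}=1.
\end{equation}
\end{lemma}

\begin{proof}
Since $g_0=g_N=0$, the product is unchanged if every denominator $1+\theta g_k$ is replaced by $1+\theta g_{k-1}$. The $k$-th factor is then bounded and $\G_k$-measurable, and its conditional mean given $\G_{k-1}$ is one, because $\E[g_k+Y_k\mid\G_{k-1}]=g_{k-1}$. Conditioning successively on $\G_{N-1},\ldots,\G_0$ gives \eqref{eq:identity}.
\end{proof}

\begin{lemma}\label{lem:tail}
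For every Borel set $A$ and every $0<\theta\le1/(4K)$,
\[
\Prob\left\{\frac{|S|}{N}>8K\theta p+\frac{4\log N}{\theta N}\right\}\le\frac{2}{N^2}.
\]
\end{lemma}

\begin{proof}
Use \eqref{eq:identity} with parameter $\pm\theta$. By the mean value theorem, the logarithm of the $k$-th factor is $\pm\theta Y_k/\zeta_k$ for some $\zeta_k$ with $|\zeta_k-1|\le K\theta\le1/4$. It is therefore at least $\pm\theta Y_k-2K\theta^2|Y_k|$. Since $|Y_k|\le Y_k+2p$, the logarithm of the product is at least
\[
\pm\theta S-2K\theta^2(S+2Np)\ \ge\ \pm\theta S-\tfrac12\theta|S|-4K\theta^2Np.
\]
One of the two signs gives $\pm S=|S|$. Adding the two products, which are positive and have mean one, yields
\[
\E\exp\big\{\tfrac12\theta|S|-4K\theta^2Np\big\}\le2.
\]
By Markov's inequality, the exponent exceeds $2\log N$ with probability at most $2N^{-2}$, which is the claim.
\end{proof}

\end{document}
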